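# A Short Convergence Proof for CASNMF in Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

CASNMF is an algorithm of Tian, Luo, Wang, Zheng and Wu for symmetric nonnegative matrix factorization. They proved that it never increases the objective, that its iterates have a limit point, and that the limit is stationary if the iterates converge. In this paper we derive these results from one algebraic identity and one inequality, without auxiliary functions, higher derivatives or singular values. A short additional argument shows that every limit point is stationary, whether or not the iterates converge. The results hold for every real symmetric data matrix and every nonnegative initial matrix. As in the original descent proof, the entries are updated one at a time, and an example shows that descent can fail otherwise. We do not claim that the limit point is unique.

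**Keywords:** Symmetric nonnegative matrix factorization (SYM-NMF), coordinate descent, convergence, Karush–Kuhn–Tucker (KKT) conditions, stationary point

## 1. Introduction

Pairwise data, such as similarities between documents or links in a network, are naturally stored in a symmetric matrix. Nonnegative factors of such a matrix are useful because their columns can be read as clusters. Given a symmetric $A\in\mathbb R^{n\times n}$ and a positive integer $r$, symmetric nonnegative matrix factorization (SYM-NMF) is the problem

$$
\min_{U\in\mathbb R^{n\times r}} f(U)=\tfrac12\|A-UU^T\|_F^2\quad\text{subject to } u_{ik}\ge 0\ \text{ for all } i,k. \tag{1}
$$

Tian et al. [1] designed CASNMF to solve (1) when $A$ may be indefinite and the initial matrix may contain zeros. Their main result consists of three statements, Theorems 2–4 of [1]:

- The objective is non-increasing, and each update takes the largest feasible step in a specified family.
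- The iterates have a limit point.
- If the iterates converge, their limit is stationary.

This study gives a simpler proof of all three. It rests on the observation that the denominator of the CASNMF step is the maximum of two numbers. The first bounds the length of the step, and the second bounds the curvature of $f$ over that length.

Section 2 recalls the optimality conditions and reviews existing proofs. Section 3 states the algorithm and proves the results, with Theorems 2–4 numbered as in [1]. Section 4 gives two examples that mark the limits of the descent statement, and Section 5 concludes.

We assume throughout that the entries are updated one at a time, each once per sweep. The contributions are: 1) a self-contained proof of the three statements, a few lines each; and 2) a proof that every limit point is stationary. The second does not follow from Theorems 3 and 4 of [1], because convergence of the whole sequence is a hypothesis of the latter. That convergence is proved neither in [1] nor here.

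## 2. KKT optimality conditions and existing convergence proofs

A matrix $U$ is *stationary* for (1) if the KKT conditions

$$
u_{ik}\ge0,\qquad \frac{\partial f(U)}{\partial u_{ik}}\ge0,\qquad u_{ik}\frac{\partial f(U)}{\partial u_{ik}}=0 \tag{2}
$$

hold at every position $(i,k)$.

Lee and Seung [2] proved descent for their multiplicative NMF updates by minimizing auxiliary functions, that is, tight upper bounds for the objective. He et al. [3] applied this method to SYM-NMF, with positive definite $A$ and nonzero initial values.

Vandaele et al. [4] minimized $f$ exactly in one entry at a time, and considered stationarity under the assumption that the iterates converge. Shi et al. [5] instead minimized a convex quartic upper bound, and obtained stationarity from the general theorem of Razaviyayn et al. [6, Theorem 2]. That theorem requires a global upper bound in each coordinate. It does not cover the quadratic model behind CASNMF, since $f$ grows quartically.

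Tian et al. [1] therefore used local auxiliary functions. They computed four derivatives of $f$ and built a family of local upper bounds indexed by a parameter $\alpha\ge0$. They then selected $\alpha$ by cases, according to the sign of the gradient, whether the entry vanishes, and whether the constraint becomes active. For boundedness they proved a singular value inequality. We know of no other convergence proof for CASNMF.

Several ingredients of our proof are known. The quartic in Lemma 1 appears in [1, 4, 5]. The radius $d$ and the estimate of the higher-order terms within it belong to the design of CASNMF. The factor $\theta(2-\theta)$ comes from the textbook descent calculation for gradient methods [7]. An elementary bound similar to Theorem 3 is in [4]. Theorem 4 is the limit argument of [1], shortened and stated for subsequences. Taking joint limits of consecutive iterates, as in Theorem 5, is a standard device [6, 8]. No result from these works is assumed below.

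## 3. CASNMF and its convergence

### 3.1. The update rule

Fix $U\ge0$ and a position $(i,k)$. Let $v$ be column $k$ of $U$, let $R=UU^T-A$, and put

$$
x=u_{ik},\qquad c=\|v\|^2,\qquad q=(Rv)_i,\qquad b=-R_{ii},\qquad d=|q|/c .
$$

If $c=0$, then $q=0$, and we read the quotient $0/0$ as $d=0$. Following (16)–(19) of [1], set

$$
L=c+\max\{0,\;-b+x^2+2xd+d^2/2\}.
$$

**Algorithm 1.** *CASNMF [1]*

1) Choose $U^1\ge0$.
2) For $t=1,2,\dots$, stop if $U^t$ is stationary. Otherwise take the next position $(i,k)$, evaluate the above quantities at $U^t$, and form $U^{t+1}$ by replacing $x$ with

$$
x^+=\begin{cases}\max\{0,\;x-q/L\},& L>0,\\[2pt] \sqrt b,& L=0.\end{cases} \tag{3}
$$

Positions are visited in sweeps. Each sweep visits all $nr$ positions once, in an order that may change between sweeps. We write $h_t=x^+-x$ for the change made at step $t$.

The rule in [1] is printed for all $i,k$, and its descent proof changes one entry while holding the others fixed. Algorithm 1 makes this reading explicit (see also Example 1).

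### 3.2. Proof of convergence

In this section $A$ is any real symmetric matrix and $U^1$ is any nonnegative matrix. A run that stops has reached a stationary point, so Theorems 3–5 concern infinite runs.

Define $\kappa(h)=c-b+x^2+2xh+h^2/2$. The denominator in (3) is then

$$
L=\max\{c,\ \kappa(d)\}. \tag{4}
$$

Let $E$ be the matrix with $1$ at $(i,k)$ and $0$ elsewhere.

**Lemma 1.** *For every real $h$,*

$$
f(U+hE)-f(U)=2qh+\kappa(h)h^2. \tag{5}
$$

*In particular, $\partial f(U)/\partial u_{ik}=2q$.*

PROOF. Adding $h$ to $x$ adds $hv_m$ to $R_{im}=R_{mi}$ for each $m\ne i$, and adds $h(2x+h)$ to $R_{ii}$. No other entry of $R$ changes. Hence $f=\frac12\|R\|_F^2$ changes by

$$
\sum_{m\ne i}\big(2hR_{im}v_m+h^2v_m^2\big)+R_{ii}h(2x+h)+\tfrac12h^2(2x+h)^2
=2qh+h^2\big[c-x^2-b+\tfrac12(2x+h)^2\big].
$$

The bracket equals $\kappa(h)$. ∎

**Theorem 2.** *Every update of Algorithm 1 is well defined, preserves nonnegativity and does not increase $f$. More precisely:*

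*(a) If $L>0$, then for all $\theta\in[0,1]$,*

$$
f(U)-f\big(U-\theta(q/L)E\big)\ \ge\ \theta(2-\theta)\,q^2/L. \tag{6}
$$

*The update takes the largest $\theta\in[0,1]$ that keeps the entry nonnegative. Among the feasible steps of this family, it is thus the longest and has the largest guaranteed decrease in (6).*

*(b) If $L=0$, then $b\ge0$, and the update minimizes $f$ exactly in the entry $u_{ik}$.*

PROOF. (a) Let $h=-\theta q/L$. Since $L\ge c$, we have $|h|\le d$ (both sides vanish if $c=0$). Since $x\ge0$, it follows that

$$
\kappa(h)\le\kappa(d)\le L .
$$

By (5), the change in $f$ is at most $2qh+Lh^2=-\theta(2-\theta)q^2/L$, which is (6). The value $\max\{0,x-q/L\}$ is the last nonnegative point on the segment from $x$ to $x-q/L$, and $\theta(2-\theta)$ increases on $[0,1]$.

(b) By (4), $c=0$. Thus $x=q=d=0$ and $-b=\kappa(d)\le0$. The right side of (5) becomes $\frac12[(h^2-b)^2-b^2]$, which is minimized at $h=\sqrt b$. ∎

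The step sizes compared in [1, Eq. (31)] are $1/(2(L+\alpha))$ for $0\le\alpha\le\infty$. They give exactly the steps in (a), with $\theta=L/(L+\alpha)$. Theorem 2 therefore includes the largest-step assertion of [1].

**Theorem 3.** *The sequence $\{U^t\}$ of Algorithm 1 is bounded, and so has a limit point.*

PROOF. Every iterate $U$ satisfies $f(U)\le f(U^1)$, so

$$
u_{ik}^2\le (UU^T)_{ii}=a_{ii}+R_{ii}\le a_{ii}+\sqrt{2f(U^1)}. \qquad ∎
$$

**Theorem 4.** *Suppose that $U^t\to V$ and $h_t\to0$ along a subsequence of steps of Algorithm 1 that update $(i,k)$. Then $V$ satisfies (2) at $(i,k)$. In particular, if the whole sequence converges, its limit is stationary.*

PROOF. Clearly $V\ge0$, so (2) holds if $q=0$ at $V$. Otherwise column $k$ of $V$ is nonzero, and $L$ is positive and continuous near $V$. Passing to the limit in $h_t=-\min\{x,q/L\}$ gives $\min\{x,q/L\}=0$ at $V$, which is (2). If the whole sequence converges, then $h_t\to0$, and this applies to every position. ∎

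It makes no difference whether convergence is assumed for all iterates or only for those at the ends of sweeps, since during a sweep each entry has either its old or its new value.

This completes the proof of the results of [1]. We now remove the convergence hypothesis. The only obstacle is that a long step in a nearly zero column may barely decrease $f$ (Example 2).

**Theorem 5.** *In Algorithm 1, $h_t\to0$, and every limit point of $\{U^t\}$ is stationary. Hence the distance from $U^t$ to the set of stationary points tends to zero.*

PROOF. The values $f(U^t)$ are non-increasing and nonnegative, so they converge. Let $c_t$ be the value of $c$ at step $t$. Then

$$
c_th_t^2\le f(U^t)-f(U^{t+1})\longrightarrow0. \tag{7}
$$

Indeed, if $L>0$, this follows from (6), because $ch^2\le Lh^2=\theta^2q^2/L$ and $\theta^2\le\theta(2-\theta)$. If $L=0$, then $c=0$.

Suppose that $h_t\not\to0$. The iterates are bounded, and successive visits to a position are fewer than $2nr$ steps apart. We can therefore choose an integer $p\ge1$ and a subsequence of indices $t$ along which:

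- $h_t\to\eta\ne0$;
- for $0\le j\le p+1$, the matrix $U^{t+j}$ tends to a limit $V^j$, and the position updated at step $t+j$ does not depend on $t$;
- steps $t$ and $t+p$ update the same position $(i,k)$.

By (7), all the values $f(V^j)$ are equal, and

$$
V^{j+1}\text{ can differ from }V^j\text{ only in a zero column of }V^j\qquad(0\le j\le p). \tag{8}
$$

Thus column $k$ is zero in $V^0$ and equals $\eta e_i$ in $V^1$, where $e_i$ is the $i$-th unit vector and $\eta>0$. Identity (5) at $V^0$ reads $0=\eta^2(\eta^2/2-b)$. At $V^1$ we therefore have $R_{ii}=-b+\eta^2=\eta^2/2$.

By (8), column $k$ remains $\eta e_i$ in $V^1,\dots,V^{p+1}$, so $h_{t+p}\to0$. Also by (8), no entry decreases along this list, and hence neither does $R_{ii}$. At $V^p$ we obtain $x=\eta>0$ and $q=\eta R_{ii}>0$. This violates (2) and contradicts Theorem 4, applied to the steps $t+p$. Hence $h_t\to0$.

Now let $U^t\to U^*$ along a subsequence, and fix any position. Shift each index of the subsequence forward, by fewer than $2nr$ steps, to a step that updates this position. Since $h_t\to0$, the shifted subsequence also tends to $U^*$, and Theorem 4 gives (2) at this position. The last assertion follows from boundedness. ∎

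## 4. Examples

**Example 1 (simultaneous updates can increase $f$).** Take $n=5$ and $r=2$. Let every entry of $A$ be $4$ and every entry of $U$ be $1$, so that $f(U)=50$. At each position,

$$
c=5,\qquad q=-10,\qquad b=d=2,\qquad L=10,\qquad x^+=2 .
$$

Updating one entry lowers $f$ to $36.5$. Updating all entries from the same $U$ raises it to $200$. The descent theorem of [1] must therefore be read for one-entry updates.

**Example 2 (a long step with a small decrease).** For $0<\varepsilon\le1/4$, take

$$
A=\begin{pmatrix}2&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad
U=\begin{pmatrix}0\\2\varepsilon\\ \sqrt{\varepsilon-4\varepsilon^2}\end{pmatrix}.
$$

At position $(1,1)$ we have $c=L=\varepsilon$, $q=-2\varepsilon$ and $b=d=2$. The update is $h=2$, and by (5) it decreases $f$ by only $4\varepsilon$. So the usual sufficient decrease bound $f(U)-f(U+hE)\ge\gamma h^2$, with a constant $\gamma>0$, fails even on a bounded set. This is why Theorem 5 needs the argument about zero columns.

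In the same example, the half step $h=1$ decreases $f$ by $3/2+3\varepsilon$, which is larger. The phrase "as fast as possible" in Theorem 2 of [1] thus cannot mean the largest actual decrease. The proof in [1] explains it as the choice of the largest feasible step in the family, and that is the assertion proved in Theorem 2(a).

## 5. Conclusions

For CASNMF with one-entry updates in sweeps, descent follows from identity (5) and the formula $L=\max\{c,\kappa(d)\}$. These replace the local auxiliary functions, the derivative calculations and the case-by-case choice of $\alpha$ in [1]. The diagonal of the residual gives boundedness in place of the singular value inequality. The same identity also shows that every limit point is stationary, for any symmetric $A$ and any nonnegative initial matrix. Whether the limit point is always unique is not settled here.

## References

[1] L.-P. Tian, P. Luo, H. Wang, H. Zheng, F.-X. Wu, CASNMF: A converged algorithm for symmetrical nonnegative matrix factorization, Neurocomputing 275 (2018), doi:10.1016/j.neucom.2017.10.039.

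[2] D. D. Lee, H. S. Seung, Algorithms for non-negative matrix factorization, in: Advances in Neural Information Processing Systems, 2001, pp. 556–562.

[3] Z. He, S. Xie, R. Zdunek, G. Zhou, A. Cichocki, Symmetric nonnegative matrix factorization: Algorithms and applications to probabilistic clustering, IEEE Transactions on Neural Networks 22 (12) (2011) 2117–2131.

[4] A. Vandaele, N. Gillis, Q. Lei, K. Zhong, I. Dhillon, Efficient and non-convex coordinate descent for symmetric nonnegative matrix factorization, IEEE Transactions on Signal Processing 64 (21) (2016), arXiv:1509.01404.

[5] Q. Shi, H. Sun, S. Lu, M. Hong, M. Razaviyayn, Inexact block coordinate descent methods for symmetric nonnegative matrix factorization, arXiv:1607.03092 (2016).

[6] M. Razaviyayn, M. Hong, Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, SIAM Journal on Optimization 23 (2) (2013) 1126–1153, arXiv:1209.2385.

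[7] D. P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, MA, 1999.

[8] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, Journal of Optimization Theory and Applications 109 (3) (2001) 475–494.
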